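\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{cite}

\makeatletter
\def\@biblabel#1{#1.}
\makeatother

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\qN}{q^{\mathbb{N}_0}}

\begin{document}

\title{Sharp Separate Transversality Conditions for Higher-Order
Infinite Horizon Variational Problems under Hessian Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For scalar infinite horizon variational problems of order $r$, Martins and Torres
obtained one transversality condition for each of the momenta $p_0,\ldots,p_{r-1}$,
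under hypotheses on the interchange of limits. We replace those hypotheses by
bounds on the Hessian of the Lagrangian, and work with Brock's weak maximality,
$r\ge2$, and the time scales $\R$, $h\Z$ and $\qN$.
For Hessians bounded below, we find all necessary conditions on the solution and
its sufficiently smooth momenta that leave out at least one momentum. Taken one at
a time, $p_1,\ldots,p_{r-1}$ are unrestricted, and $p_0$ obeys only
$\liminf p_0(T)/T\le0\le\limsup p_0(T)/T$.
For uniformly concave Lagrangians, we find all bounds $p_k=O(t^{\alpha_k})$ that
force an extremal to be weakly maximal. The three time scales give three different
answers. On $\R$, with $r=2$, the answer is $\alpha_0\le1/2$, $\alpha_1\le3/2$,
$2\alpha_0+\alpha_1\le3/2$.
We also show that the infinite horizon Hodrick--Prescott problem, with $d$ times
integrated Gaussian white noise as data, almost surely has a weakly maximal
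solution if $d\le4$, and almost surely has none if $d\ge5$.
\end{abstract}


\section{Introduction}

This paper concerns the maximization, over an unbounded time scale, of a delta
integral that depends on the first $r$ delta derivatives of a scalar function.
Such problems occur in economics, both in continuous and in discrete time
\cite{CHL}. Since the integral may diverge, we use the criterion of Brock
\cite{Brock}: a path is weakly maximal if no competitor eventually stays ahead of
it by a fixed positive amount. The Euler--Lagrange equation and the initial data
normally leave $r$ constants free, and conditions at infinity are needed to
determine them.

Martins and Torres \cite{MT}, following \cite{MMT,MTq,OCN,CN}, obtained $r$ such
conditions. Their distinctive feature is that they are \emph{separate}: each one
involves the path and just one of its $r$ momenta. They rest on three hypotheses
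about the interchange of limits which, as noted in \cite{MT}, cannot be checked
before the solution is known. Some hypothesis is needed, as has been understood
since Halkin \cite{Halkin}; see also \cite[Section~3]{CN}. For first-order
problems, Kamihigashi \cite{Kam} gives general assumptions under which the
classical condition is necessary. In continuous time, Khlopin \cite{Khlopin} gives
a necessary condition that is free of asymptotic assumptions, but it is an
inclusion for the whole costate vector. These results do not tell what can be said
about the momenta individually.

Our aim is to determine how far separate conditions can be taken when the
hypotheses of \cite{MT} are replaced by bounds on the Hessian of the Lagrangian.
We take $r\ge2$ and the time scales $\R$, $h\Z$ and $\qN$.
Theorem~\ref{thm:nec} deals with necessity. If the Hessian is bounded below, then
polynomial variations give a family of necessary conditions. Conversely, the
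solution and any $r-1$ of its momenta, of class $C^{r+1}$, can be prescribed
subject only to those of these conditions that come from polynomials of degree
below the index of the omitted momentum. Hence only one separate necessary
condition exists in this class. Theorem~\ref{thm:suf} deals with sufficiency.
Under uniform concavity, it gives the exact set of growth exponents of the momenta
that guarantee weak maximality.

The closest antecedent of Theorem~\ref{thm:suf} is the efficiency criterion of
Cass \cite{Cass} (see also \cite{BS}), which asks for the divergence of a series of
reciprocal prices. We borrow from that work the idea of summing the decrements of a
reciprocal, and the two discrete cases of the theorem are adaptations of it. The
case of $\R$ needs further arguments. There, one momentum may grow faster than
$t^{1/2}$ if the others grow more slowly, and for $r\ge3$ the set of exponents is
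not convex. We have found neither this set nor the converse part of
Theorem~\ref{thm:nec} in the literature. Our counterexamples are quadratic tracking
problems, a class studied under the overtaking criterion in \cite{Leiz,CHL}.

Section~\ref{sec:prelim} fixes the notation. The two theorems are stated at the
start of Section~\ref{sec:main}. They are followed by three lemmas
(Section~\ref{sec:lemmas}), the proofs (Sections~\ref{sec:pnec} and
\ref{sec:psuf}), and some consequences (Section~\ref{sec:rem}).
Section~\ref{sec:ex} contains two examples, the second of which settles the
existence question for the Hodrick--Prescott problem with integrated Gaussian data
(Theorem~\ref{thm:HP}). Section~\ref{sec:conc} discusses the scope of the results.


\section{Preliminaries}
\label{sec:prelim}

We use the usual notation $\sigma$, $\rho$, $\mu$, $\Delta$ of the calculus on time
scales \cite{BP}. Throughout, $r\ge2$. For such $r$, the standing condition $(H)$
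of \cite{MT} says that $\sigma$ is affine. Near $+\infty$, and up to an affine
change of time, a time scale that satisfies $(H)$ and is unbounded above is one of
$$
\T=\R,\qquad \T=h\Z\quad(h>0),\qquad \T=\qN\quad(q>1).
$$
We work with these three, and put $q=1$ in the first two cases, so that always
$f^{\sigma\Delta}=qf^{\Delta\sigma}$. Composition with $\sigma$ preserves the degree
of a polynomial, and $\Delta$ lowers it by one. Intervals are taken in $\T$. On the
two discrete time scales, smoothness in $t$ is no restriction. The letters $c$ and
$C$ denote positive constants that may change from line to line.

Write
$$
E_ix:=x^{\sigma^{r-i}\Delta^i}\quad(0\le i\le r),\qquad
D_kx:=x^{\sigma^{r-1-k}\Delta^k}\quad(0\le k\le r-1),
$$
and $\langle x\rangle(t):=(t,E_0x(t),\ldots,E_rx(t))$. On $\R$, both $E_k$ and $D_k$
are the $k$th derivative. For $a\in\T$, the problem of \cite{MT} is
\begin{equation}
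\label{P}
\int_a^{+\infty}L\langle x\rangle(t)\,\Delta t\longrightarrow\max,\qquad
x\in C^{2r}([a,+\infty[,\R),\qquad
x(a),\ldots,x^{\Delta^{r-1}}(a)\ \text{prescribed}.
\end{equation}
The Lagrangian $L(t,u)$, $u=(u_0,\ldots,u_r)$, is continuous and of class $C^2$ in
$u$, and its partial derivatives $L_{u_i}$ are of class $C^r$. Functions that
satisfy the constraints in \eqref{P} are \emph{admissible}, and the difference of
two admissible functions is a \emph{variation}. Every $C^{2r}$ function defined
near $+\infty$ agrees with a variation for all large $t$.

\begin{definition}
An admissible $x$ is \emph{weakly maximal} if
$\liminf_{T\to+\infty}G_T(\eta)\le0$ for every variation $\eta$, where
$$
G_T(\eta):=\int_a^T\bigl(L\langle x+\eta\rangle(t)-L\langle x\rangle(t)\bigr)\Delta t .
$$
\end{definition}

\begin{definition}
Let $x$ be admissible and $f_i:=L_{u_i}\langle x\rangle$. The \emph{momenta} of $x$ are
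$$
p_{r-1}:=f_r,\qquad p_{i-1}:=f_i-q^{-i}p_i^\Delta\quad(i=r-1,\ldots,1).
$$
We call $x$ an \emph{extremal} if it satisfies the Euler--Lagrange equation
$p_0^\Delta=f_0$.
\end{definition}

In this notation, the transversality conditions of \cite[Theorem~3.1]{MT} are
\begin{equation}
\label{MT}
\liminf_{T\to+\infty}\,p_k(T)D_kx(T)=0,\qquad k=0,\ldots,r-1.
\end{equation}
In place of the hypotheses of that theorem, we use one of the following. Here
$\Lambda,\lambda>0$ are constants, and the inequalities hold for all $t$, $u$ and
$v\in\R^{r+1}$:
\begin{description}
\item[$(A_1)$] $v^{\top}L_{uu}(t,u)v\ge-2\Lambda|v|^2$;
\item[$(A_2)$] $v^{\top}L_{uu}(t,u)v\le-2\lambda(v_0^2+v_r^2)$.
\end{description}
Both are satisfied by the \emph{tracking Lagrangians}
$$
L(t,u)=-\sum_{i=0}^r\bigl(u_i-g_i(t)\bigr)^2,\qquad g_i\in C^r .
$$
Finally, we set
$$
B_T(\eta):=\sum_{k=0}^{r-1}p_k(T)D_k\eta(T),\quad
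Q_T(\eta):=\int_a^T\sum_{i=0}^r(E_i\eta)^2\Delta t,\quad
Q^0_T(\eta):=\int_a^T\bigl((E_0\eta)^2+(E_r\eta)^2\bigr)\Delta t .
$$

\begin{lemma}
\label{lem:basic}
\begin{enumerate}
\item Every weakly maximal function is an extremal.
\item Let $x$ be an extremal. On variations, $G_T\ge B_T-\Lambda Q_T$ under $(A_1)$,
$G_T\le B_T-\lambda Q_T^0$ under $(A_2)$, and $G_T=B_T-Q_T$ for a tracking Lagrangian.
\item Given an admissible $x$ and any $p_0,\ldots,p_{r-1}\in C^{r+1}$, there is a
tracking Lagrangian for which $x$ is an extremal with these momenta.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(D_k\eta)^\Delta=E_{k+1}\eta$ and $(D_k\eta)^\sigma=q^{-k}E_k\eta$, the product
rule gives $(p_kD_k\eta)^\Delta=q^{-k}p_k^\Delta E_k\eta+p_kE_{k+1}\eta$.
For a variation, $B_a(\eta)=0$. Summing over $k$ and integrating, we get
$$
\int_a^T\sum_{i=0}^rf_iE_i\eta\,\Delta t
=B_T(\eta)+\int_a^T(f_0-p_0^\Delta)E_0\eta\,\Delta t .
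$$
If $x$ is weakly maximal and $\eta$ has bounded support, then $G_T(s\eta)$ does not
depend on $T$ for large $T$, and is maximal at $s=0$. The last integral therefore
vanishes for large $T$ and all such $\eta$, which proves item~1. Item~2 follows from
the identity and Taylor's formula. For item~3, put $p_{-1}=p_r=0$ and
$g_i:=E_ix+\frac12(q^{-i}p_i^\Delta+p_{i-1})$.
\end{proof}

Let $T^-:=T-1$ on $\R$, and $T^-:=\rho^r(T)$ otherwise. Let $\theta:=1$ on $\qN$, and
$\theta:=0$ otherwise.

\begin{lemma}
\label{lem:trace}
There are $C$ and $T_*$, independent of $\eta$, such that
$$
|D_k\eta(T)|^2\le C\,T^{-\theta(2k+1)}\bigl(Q^0_T(\eta)-Q^0_{T^-}(\eta)\bigr),
\qquad T\ge T_*,\quad 0\le k\le r-1 .
$$
\end{lemma}

\begin{proof}
On $\R$, this is Sobolev's inequality on $[T-1,T]$. In the discrete cases,
$D_k\eta(T)$ is a linear combination of the values $\eta(\sigma^i(T))$, $0\le i<r$,
with coefficients $O(T^{-\theta k})$. These are the values of $E_0\eta$ on
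$[T^-,T[$, where $\mu\ge cT^\theta$.
\end{proof}


\section{Main Results}
\label{sec:main}

The first theorem describes the necessary conditions in which some momentum does
not appear.

\begin{theorem}[Necessary Conditions]
\label{thm:nec}
Let $r\ge2$ and let $\T$ be $\R$, $h\Z$ or $\qN$.
\begin{enumerate}
\item If $L$ satisfies $(A_1)$ and $x$ is weakly maximal, then every nonzero
polynomial $\pi$ with $\deg\pi<r$ satisfies
\begin{equation}
\label{N}
\liminf_{T\to+\infty}\ T^{-2\deg\pi-1}\sum_{k=0}^{\deg\pi}p_k(T)D_k\pi(T)\le0 .
\end{equation}
\item Fix $m\in\{0,\ldots,r-1\}$. Let $x$ be any admissible function, and let
$p_k\in C^{r+1}$, $k\ne m$, be any functions that satisfy \eqref{N} for all nonzero
$\pi$ with $\deg\pi<m$ (no condition if $m=0$). Then there is a tracking Lagrangian
for which $x$ is weakly maximal and has the momenta $p_k$, $k\neq m$.
\end{enumerate}
\end{theorem}

The second theorem describes the separate power bounds that are sufficient. For
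$\alpha=(\alpha_0,\ldots,\alpha_{r-1})\in\R^r$, choose $j$ and define $\beta$ by
\begin{equation}
\label{jbeta}
\alpha_j=\max_k\alpha_k,\qquad \beta:=\max\Bigl\{0,\ \max_{i\ne j}\alpha_i\Bigr\},
\end{equation}
and put
\begin{align*}
\mathcal S(h\Z)&:=\{\alpha:\ \alpha_k\le\tfrac12\ \text{for all }k\},\\
\mathcal S(\R)&:=\{\alpha:\ \alpha_j+2j\beta\le j+\tfrac12\},\\
\mathcal S(\qN)&:=\{\alpha:\ \alpha_k\le k+\tfrac12\ \text{for all }k\}.
\end{align*}
The choice of $j$ does not matter: if the maximum is attained twice, the inequality
defining $\mathcal S(\R)$ reduces to $\max_k\alpha_k\le\frac12$.

\begin{theorem}[Sufficient Conditions]
\label{thm:suf}
Let $r\ge2$, let $\T$ be $\R$, $h\Z$ or $\qN$, and consider the conditions
\begin{equation}
\label{growth}
p_k(T)=O(T^{\alpha_k})\quad\text{as }T\to+\infty,\qquad k=0,\ldots,r-1 .
\end{equation}
\begin{enumerate}
\item If $\alpha\in\mathcal S(\T)$ and $L$ satisfies $(A_2)$, then every extremal
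that satisfies \eqref{growth} is weakly maximal.
\item If $\alpha\notin\mathcal S(\T)$, then for each admissible $x$ there is a
tracking Lagrangian such that $x$ is an extremal, \eqref{growth} holds, and
$G_T(\eta)\to+\infty$ for some variation $\eta$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:nec} rests on Lemma~\ref{lem:horizon}. The continuous case of
Theorem~\ref{thm:suf} rests on Lemmas~\ref{lem:drop} and \ref{lem:pulse}.


\subsection{Fundamental Lemmas}
\label{sec:lemmas}

The first lemma chooses the missing momentum on a bounded interval, together with a
random horizon for which $x$ is almost optimal.

\begin{lemma}[Choice of the missing momentum]
\label{lem:horizon}
Let $m$ and $p_k$, $k\ne m$, be as in item~2 of Theorem~\ref{thm:nec}. Let
$\varepsilon>0$ and $S\in\T$, $S\ge T_*$. Then there are $S'>S$, a smooth function
$p_m$ with compact support in $]S,S'[$, and a probability measure $\nu$ on $[S,S']$
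such that, for every variation $\eta$,
$$
\int\bigl(B_T(\eta)-Q_T(\eta)\bigr)\,d\nu(T)\le3\varepsilon .
$$
\end{lemma}

\begin{proof}
Put $B'_T(\eta):=\sum_{k\ne m}p_k(T)D_k\eta(T)$ and $S_1:=\sigma^r(S)$. Let $\Pi$ be
the space of polynomials of degree less than $m$, with $\Pi=\{0\}$ if $m=0$.

\emph{Step 1: polynomials.} For $T\ge S_1$, consider the concave function
$$
F_T(\pi):=B'_T(\pi)-\int_{S_1}^T(E_0\pi)^2\Delta t,\qquad\pi\in\Pi .
$$
We have $F_T(0)=0$. If $\pi\ne0$, the integral is at least $c\,T^{2\deg\pi+1}$ for
large $T$, so $\liminf_TF_T(\pi)=-\infty$ by \eqref{N}. The closed sets
$\{F_T\ge\varepsilon\}$ thus have empty intersection. For large $T$ they are
compact, because the integral is then a positive definite form on $\Pi$. Hence there
are $T_1,\ldots,T_n\ge S_1$ with $\min_iF_{T_i}(\pi)<\varepsilon$ for all
$\pi\in\Pi$.

We now use the separation argument of \cite{FGH}. The convex set of those $z\in\R^n$
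for which some $\pi\in\Pi$ satisfies $z_i\le F_{T_i}(\pi)$ for all $i$ does not meet
the open orthant $\{z:z_i>\varepsilon\text{ for all }i\}$. A separating linear form
has nonnegative coefficients. After normalization it is a probability measure
$\nu_0$ on $\{T_1,\ldots,T_n\}$ with
\begin{equation}
\label{nu0}
\int F_T(\pi)\,d\nu_0(T)\le\varepsilon\qquad\text{for all }\pi\in\Pi .
\end{equation}

\emph{Step 2: functions with $D_m\eta=0$.} Let $S_2:=\max_iT_i$ and fix
$S'>\sigma^2(S_2)$ in $\T$. On $\R$, let $H$ consist of the functions in the Sobolev
space $H^r(a,S')$ whose derivatives of order less than $r$ vanish at $a$. In the
discrete cases, let $H$ consist of the functions on $[a,\sigma^{r-1}(S')]$ that
vanish at the first $r$ points. Then $H$ is a Hilbert space under $Q_{S'}^{1/2}$,
and contains the restrictions of all variations. The estimate of
Lemma~\ref{lem:trace} holds on $H$, so there is $C_1$ with
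$$
|B'_T(\eta)|\le C_1Q_T(\eta)^{1/2},\quad\text{and hence}\quad
B'_T(\eta)-Q_T(\eta)\le C_1^2/4,\qquad \eta\in H,\ T\in[S,S'] .
$$
Let $\nu_1$ be a probability measure with support $[S,S']$ and an atom at $S'$.
Choose $0<\omega<1$ with $\omega C_1^2/4\le\varepsilon$, and set
$$
\nu:=(1-\omega)\nu_0+\omega\nu_1,\qquad
\|\eta\|^2:=\int Q_T(\eta)\,d\nu(T),\qquad
\Phi(\eta):=\int B'_T(\eta)\,d\nu(T).
$$
Because of the atom, $\|\cdot\|$ is an equivalent Hilbert norm on $H$. We use it
from now on. The functional $\Phi$ is bounded.

Let $H_0:=\{\eta\in H: D_m\eta=0\text{ on }]S,S'[\,\}$. Each $\eta\in H_0$ agrees
with some $\pi\in\Pi$ on $[\sigma^{r-m}(S),\sigma^{r-2}(S')]$, an interval that
contains $[S_1,\sigma^r(S_2)]$. Therefore
$B'_{T_i}(\eta)-Q_{T_i}(\eta)\le F_{T_i}(\pi)$ for all $i$. By \eqref{nu0} and the
choice of $\omega$,
$$
\tfrac14\bigl\|\Phi|_{H_0}\bigr\|^2
=\sup_{\eta\in H_0}\bigl(\Phi(\eta)-\|\eta\|^2\bigr)\le2\varepsilon .
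$$

\emph{Step 3: the multiplier.} For smooth $p$ with compact support in $]S,S'[$, let
$\Phi_p(\eta):=\int pD_m\eta\,d\nu$. These functionals form a linear subspace of
$H^*$. Their common kernel is $H_0$, since $D_m\eta$ is continuous and $\nu$ has
full support. They are therefore dense in the annihilator of $H_0$. The distance
from $\Phi$ to this annihilator is $\|\Phi|_{H_0}\|$, so we can choose $p_m$ with
$\frac14\|\Phi+\Phi_{p_m}\|^2\le3\varepsilon$. For every $\eta\in H$,
$$
\int\bigl(B_T(\eta)-Q_T(\eta)\bigr)d\nu(T)
=(\Phi+\Phi_{p_m})(\eta)-\|\eta\|^2\le3\varepsilon ,
$$
as required.
\end{proof}

The next lemma measures the cost of keeping one derivative away from zero.

\begin{lemma}[Decrease of the reciprocal]
\label{lem:drop}
Let $I=[s,s+\ell]$ be a real interval, $j\ge0$, $\eta\in C^j(I)$ and $b,\lambda>0$.
Suppose that a function $W:I\to\,]0,+\infty[$ satisfies $|\eta^{(j)}|\ge bW$ on $I$
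and $W(t')-W(t)\ge\lambda\int_t^{t'}\eta^2$ for all $t<t'$ in $I$. Then
$$
\frac1{W(s)}-\frac1{W(s+\ell)}\ge c_j\lambda b^2\ell^{2j+1},
$$
where $c_j>0$ depends only on $j$.
\end{lemma}

\begin{proof}
The function $W$ is nondecreasing, and $\eta^{(j)}$ has constant sign. Fix a smooth
nonnegative function with integral $1$ and compact support in $]0,1[$, and let
$\chi$ be its composition with the increasing affine map from $[t,t']$ onto $[0,1]$.
Then
$$
bW(t)(t'-t)\le\Bigl|\int_t^{t'}\eta^{(j)}\chi\Bigr|
=\Bigl|\int_t^{t'}\eta\chi^{(j)}\Bigr|
\le C_j(t'-t)^{\frac12-j}\Bigl(\int_t^{t'}\eta^2\Bigr)^{1/2}.
$$
With $\kappa:=\lambda b^2/C_j^2$, this gives
\begin{equation}
\label{step}
W(t')\ge W(t)\bigl(1+\kappa(t'-t)^{2j+1}W(t)\bigr).
\end{equation}
Let $\varrho:=2^{-1/(2j+1)}$ and $K:=(1-\varrho)^{-2j-1}$. We claim that
$\kappa\ell^{2j+1}W(s)\le K$. If not, the points $s_n:=s+\ell(1-\varrho^n)$ satisfy
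$\kappa(s_{n+1}-s_n)^{2j+1}\ge2^{-n}/W(s)$. By \eqref{step} and induction,
$W(s_n)\ge2^nW(s)$ for all $n$, contrary to $W(s_n)\le W(s+\ell)$. Using
\eqref{step} on the whole of $I$, and then the claim, we obtain
$$
\frac1{W(s)}-\frac1{W(s+\ell)}
\ge\frac{\kappa\ell^{2j+1}}{1+\kappa\ell^{2j+1}W(s)}
\ge\frac{\kappa\ell^{2j+1}}{1+K},
$$
which is the assertion.
\end{proof}

The last lemma provides a pulse during which the $j$th derivative may vanish, but
only at points where the $i$th does not.

\begin{lemma}[A pulse]
\label{lem:pulse}
Let $i\ne j$ belong to $\{0,\ldots,r-1\}$. There are $\psi\in C^{2r}(\R)$, vanishing
outside $]-1,1[$, and $\tau\in\,]0,1[$ such that
$$
\psi^{(j)}\ge0\ \text{on }[-1,-\tau],\qquad
|\psi^{(i)}|+|\psi^{(j)}|>0\ \text{on }[-\tau,\tau],\qquad
(-1)^j\psi^{(j)}\ge0\ \text{on }[\tau,1].
$$
\end{lemma}

\begin{proof}
Let $\psi_0(t):=(1-t^2)^{2r+1}$ on $[-1,1]$, extended by zero. On that interval,
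$\psi_0^{(j)}$ is $(1-t^2)^{2r+1-j}$ times a polynomial of degree $j$. By Rolle's
theorem it has exactly $j$ zeros in $]-1,1[$, all simple. It is positive just to the
right of $-1$, and has sign $(-1)^j$ just to the left of $1$.

Choose a smooth $\chi$, with compact support in $]-1,1[$, that equals $(t-z)^i$ near
each of these zeros $z$. Then $\chi^{(j)}(z)=0$, so $\chi^{(j)}/\psi_0^{(j)}$ extends
to a bounded function on $]-1,1[$. Let $\psi:=\psi_0+\varepsilon\chi$. For all small
$\varepsilon>0$, the function $\psi^{(j)}$ has the same zeros and signs as
$\psi_0^{(j)}$, while $\psi^{(i)}(z)=\psi_0^{(i)}(z)+\varepsilon\,i!\ne0$ at each
$z$. Any $\tau$ close enough to $1$ will do.
\end{proof}


\subsection{Proof of Theorem~\ref{thm:nec}}
\label{sec:pnec}

Suppose that \eqref{N} fails for some $\pi$, and let $\eta$ be a variation equal to
$\pi$ for large $t$. Then $B_T(\eta)\ge cT^{2\deg\pi+1}$ and
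$Q_T(\eta)\le CT^{2\deg\pi+1}$ for large $T$. By Lemma~\ref{lem:basic}, for small
$s>0$,
$$
G_T(s\eta)\ge(cs-\Lambda Cs^2)\,T^{2\deg\pi+1}\longrightarrow+\infty .
$$
This contradicts weak maximality and proves item~1.

For item~2, apply Lemma~\ref{lem:horizon} successively, with $\varepsilon=1/n$, so as
to obtain disjoint intervals $I_n$ that tend to $+\infty$. Let $p_m$ be the sum of
the functions it provides. By Lemma~\ref{lem:basic}, there is a tracking Lagrangian
for which $x$ is an extremal with momenta $p_0,\ldots,p_{r-1}$, and $G_T=B_T-Q_T$.
For every variation $\eta$ and every $n$, some $T\in I_n$ satisfies
$G_T(\eta)\le3/n$. Hence $x$ is weakly maximal. \qed


\subsection{Proof of Theorem~\ref{thm:suf}}
\label{sec:psuf}

\emph{Item 1.} Suppose that the extremal $x$ is not weakly maximal. Then there are a
variation $\eta$ and $\varepsilon>0$ with $G_T(\eta)\ge\varepsilon$ for large $T$. Put
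$$
W(T):=\varepsilon+\lambda Q_T^0(\eta),\qquad V(T):=1/W(T).
$$
The function $V$ is positive and nonincreasing, so it has a finite limit. For large
$T$, Lemma~\ref{lem:basic} and \eqref{growth} give
\begin{equation}
\label{WB}
W(T)\le B_T(\eta)\le C\sum_{k=0}^{r-1}T^{\alpha_k}|D_k\eta(T)| .
\end{equation}
Since $W$ is nondecreasing, we also have
\begin{equation}
\label{VW}
V(T^-)-V(T)\ge\frac{W(T)-W(T^-)}{W(T)^2}.
\end{equation}

On the discrete time scales, \eqref{WB} and Lemma~\ref{lem:trace} yield
$W(T)^2\le CT^{1-\theta}(W(T)-W(T^-))$. Thus $V(T^-)-V(T)\ge cT^{\theta-1}$. The sum
of these lower bounds over every $r$th point of $\T$ diverges, which is a
contradiction.

Now let $\T=\R$, with $j$ and $\beta$ as in \eqref{jbeta}. If $\beta>0$, then
$(2j+1)\beta\le\alpha_j+2j\beta\le j+\frac12$. Hence $0\le\beta\le\frac12$ in all
cases. By \eqref{WB}, there is $c_0>0$ such that each large $T$ satisfies at least
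one of
\begin{equation}
\label{alt}
|\eta^{(j)}(T)|\ge c_0T^{-\alpha_j}W(T),\qquad
\sum_{i\ne j}|\eta^{(i)}(T)|\ge c_0T^{-\beta}W(T),
\end{equation}
where $0\le i\le r-1$. We shall prove that
\begin{equation}
\label{block}
V(N-1)-V(2N)\ge c\qquad\text{for all large integers }N,
\end{equation}
which contradicts the convergence of $V$.

Call an interval $[n,n+1]$, with $n$ an integer and $N\le n<2N$, \emph{marked} if the
second inequality in \eqref{alt} holds at one of its points $T$. In that case, by
\eqref{VW} and Lemma~\ref{lem:trace},
$$
V(n-1)-V(n+1)\ge V(T-1)-V(T)\ge cN^{-2\beta}.
$$
If $M$ intervals are marked, summation gives $2(V(N-1)-V(2N))\ge cMN^{-2\beta}$. This
proves \eqref{block} when $M\ge\frac12N^{2\beta}$.

Suppose that $M<\frac12N^{2\beta}$. The union of the unmarked intervals has at most
$M+1\le2N^{2\beta}$ components, whose lengths $\ell_1,\ell_2,\ldots$ add up to
$N-M\ge N/2$. On each component the first inequality in \eqref{alt} holds, so
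Lemma~\ref{lem:drop} applies with $b=cN^{-\alpha_j}$. By H\"older's inequality,
$$
V(N)-V(2N)\ge cN^{-2\alpha_j}\sum_n\ell_n^{2j+1}
\ge cN^{-2\alpha_j}\frac{(N/2)^{2j+1}}{(2N^{2\beta})^{2j}}
\ge cN^{2j+1-2\alpha_j-4j\beta}.
$$
The last exponent is nonnegative because $\alpha\in\mathcal S(\R)$. This proves
\eqref{block} and item~1.

\medskip

\emph{Item 2.} It is enough to find a variation $\eta$ such that
\begin{equation}
\label{goal}
\sup_TQ_T(\eta)<+\infty,\qquad
R(T):=\Bigl(\sum_{k=0}^{r-1}T^{2\alpha_k}|D_k\eta(T)|^2\Bigr)^{1/2}\longrightarrow+\infty .
\end{equation}
Indeed, we can then choose $p_k\in C^{r+1}$ equal to $T^{2\alpha_k}D_k\eta(T)/R(T)$
for large $T$. For such $T$ we have $|p_k(T)|\le T^{\alpha_k}$ and $B_T(\eta)=R(T)$,
and Lemma~\ref{lem:basic} gives a tracking Lagrangian with
$G_T(\eta)=R(T)-Q_T(\eta)\to+\infty$. It suffices to define $\eta$ for large $t$.

If $\T=h\Z$ and some $\alpha_k>\frac12$, take $\eta(t)=(-1)^{t/h}t^{-s}$ with
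$\frac12<s<\alpha_k$. Then all $E_i\eta$ are $O(t^{-s})$ and $|D_k\eta|\ge ct^{-s}$.
If $\T$ is $\qN$ or $\R$ and some $\alpha_k>k+\frac12$, take $\eta(t)=t^{-s}$ with
$\frac12<s<\alpha_k-k$. Then all $E_i\eta$ are $O(t^{-s})$ and $D_k\eta$ is a nonzero
multiple of $t^{-s-k}$. In both cases \eqref{goal} holds.

There remains the case $\T=\R$ with $\alpha_j\le j+\frac12<\alpha_j+2j\beta$. Here
$j\ge1$, and $\beta=\alpha_i>0$ for some $i\ne j$. Since $\beta\le\alpha_j$, we also
have $\alpha_j>\frac12$. Therefore $\alpha_j+j\min\{1,2\beta\}>j+\frac12$, and we can
choose $0<\gamma<1$ and $\delta>0$ with
\begin{equation}
\label{param}
\tfrac\gamma2+\delta<\beta,\qquad j+\tfrac12-j\gamma+\delta<\alpha_j .
\end{equation}
Set
$$
t_n:=n^{1/\gamma},\qquad \ell_n:=t_{n+1}-t_n,\qquad
A_n:=t_n^{-\gamma/2-\delta},\qquad b_n:=A_n\ell_n^{-j-1/2}.
$$
Then $t_{n+1}/t_n\to1$, the length $\ell_n$ is of order $t_n^{1-\gamma}\to+\infty$,
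and $b_n$ is of order $t_n^{-(j+1/2-j\gamma+\delta)}$. By \eqref{param},
\begin{equation}
\label{sizes}
\sum_nA_n^2<+\infty,\qquad t_n^\beta A_n\to+\infty,\qquad
t_n^{\alpha_j}b_n\to+\infty .
\end{equation}
Take $\psi$ and $\tau$ from Lemma~\ref{lem:pulse}. For large $n$, choose a smooth
$\chi_n$ with support in $]t_n,t_{n+1}[$ that equals $1$ on
$[t_n+\tau,t_{n+1}-\tau]$, and whose derivatives of order at most $r$ are bounded
uniformly in $n$. With $n_0$ large, define
$$
\eta(t):=\sum_{n\ge n_0}(-1)^{jn}\Bigl(b_n\chi_n(t)(t-t_n)^j+A_n\psi(t-t_{n+1})\Bigr).
$$
The derivatives of order at most $r$ of $b_n\chi_n(t)(t-t_n)^j$ are
$O(b_n\ell_n^j)=O(A_n\ell_n^{-1/2})$, and vanish outside an interval of length
$\ell_n$. The $n$th summand thus has squared $H^r$ norm $O(A_n^2)$. Each point lies
in the supports of at most two summands, so $Q_T(\eta)$ is bounded.

Let $n>n_0$. On $[t_n+\tau,t_{n+1}-\tau]$, the sign conditions on $\psi$ give
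$$
(-1)^{jn}\eta^{(j)}(t)
=j!\,b_n+A_n\psi^{(j)}(t-t_{n+1})+(-1)^jA_{n-1}\psi^{(j)}(t-t_n)\ge b_n ,
$$
so $R\ge t_n^{\alpha_j}b_n$ there. On $[t_{n+1}-\tau,t_{n+1}+\tau]$, the terms that
contain $\chi_n$ and $\chi_{n+1}$ contribute $o(A_n)$ to each derivative of order at
most $r$. Hence $|\eta^{(i)}|+|\eta^{(j)}|\ge cA_n$ on this interval for large $n$.
Since $\alpha_j\ge\alpha_i=\beta$, it follows that $R\ge ct_n^\beta A_n$ there. Now
\eqref{sizes} gives \eqref{goal}. \qed


\subsection{Remarks and Corollaries}
\label{sec:rem}

Each condition in \eqref{MT} is a restriction on a pair $(x,p_k)$. Under $(A_1)$ we
can say exactly which pairs occur.

\begin{corollary}
\label{cor:sep}
Let $r\ge2$, $0\le k\le r-1$, let $x$ be admissible, and let $p\in C^{r+1}$. There is
a Lagrangian satisfying $(A_1)$ for which $x$ is weakly maximal with $p_k=p$ if and
only if either $k\ge1$, or $k=0$ and
\begin{equation}
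\label{only}
\liminf_{T\to+\infty}\frac{p(T)}T\le0\le\limsup_{T\to+\infty}\frac{p(T)}T .
\end{equation}
The same is true if only tracking Lagrangians are allowed.
\end{corollary}

\begin{proof}
Condition \eqref{only} for $p_0$ is \eqref{N} for constant polynomials. Apply
Theorem~\ref{thm:nec} with $m=0$ if $k\ge1$, and with $m=1$ if $k=0$, taking any
other prescribed momenta to be zero.
\end{proof}

\begin{remark}
One momentum has to be left free in Theorem~\ref{thm:nec}. If $p_0(T)=T^{3/4}$ for
large $T$ and the other momenta vanish, then \eqref{N} holds for every $\pi$. Yet,
under $(A_1)$, such an extremal has $G_T(\eta)\to+\infty$ when $\eta(t)=t^{-2/3}$ for
large $t$. By Corollary~\ref{cor:sep}, a different choice of $p_1$ makes the same $x$,
with the same $p_0$, weakly maximal.
\end{remark}

For second-order problems, Theorem~\ref{thm:suf} reads as follows.

\begin{corollary}
\label{cor:two}
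Let $r=2$. The bounds $p_0=O(t^{\alpha_0})$ and $p_1=O(t^{\alpha_1})$ imply the weak
maximality of an extremal, for all Lagrangians satisfying $(A_2)$, if and only if
$\alpha_0\le\frac12$ and
$$
\alpha_1\le\tfrac12\ \text{ on }h\Z,\qquad
\alpha_1\le\tfrac32-2\max\{0,\alpha_0\}\ \text{ on }\R,\qquad
\alpha_1\le\tfrac32\ \text{ on }\qN .
$$
\end{corollary}

\begin{remark}
For every $r\ge2$ we have
$\mathcal S(h\Z)\subsetneq\mathcal S(\R)\subsetneq\mathcal S(\qN)$. The outer sets do
not depend on $h$ or $q$, so the continuous answer is not obtained by letting
$h\to0$ or $q\to1$. For $r\ge3$, the set $\mathcal S(\R)$ is not convex: it contains
$(0,\frac32,0,\ldots,0)$ and $(0,0,\frac52,0,\ldots,0)$, but not their midpoint.
\end{remark}


\section{Illustrative Examples}
\label{sec:ex}

The first example is decided by the conditions above. The second needs a relation
between the momenta.

\begin{ex}
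Let $\T=\R$ and consider
$$
\int_0^{+\infty}-\bigl((x(t)-y(t))^2+x''(t)^2\bigr)\,dt\longrightarrow\max .
$$
Here $p_1=-2x''$, $p_0=2x'''$, and the Euler--Lagrange equation is $x^{(4)}+x=y$.

If $y=t^3$ and $x(0)=x'(0)=0$, then $x=t^3$ is an extremal with $p_0=12$ and
$p_1=-12t$. It is weakly maximal by Corollary~\ref{cor:two}. Both conditions
\eqref{MT} fail, since $p_0x=12t^3$ and $p_1x'=-36t^3$.

If $y=t^4$, $x(0)=-24$ and $x'(0)=0$, then $x=t^4-24$ is an extremal with $p_0=48t$.
It violates \eqref{only}, so it is not weakly maximal.
\end{ex}

\begin{ex}
Let $\T=\Z$. We write time as a subscript, and $\Delta$ for the forward difference.
For $w>0$, the infinite horizon form of the Hodrick--Prescott problem \cite{HP} is
\begin{equation}
\label{HP}
-\frac12\sum_{t=0}^{\infty}\Bigl((x_{t+2}-y_{t+2})^2+w(\Delta^2x_t)^2\Bigr)
\longrightarrow\max,\qquad x_0,\ x_1\ \text{prescribed}.
\end{equation}
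This is \eqref{P} with $r=2$. Fix an integer $d\ge0$. Let $y_t=0$ for all integers
$t<d$, and $\Delta^dy_t=\xi_t$ for $t\ge0$, where the $\xi_t$ are independent standard
normal variables. King and Rebelo \cite{KR} observed that the filter defined by the
Euler--Lagrange equation makes $y-x$ stationary for data integrated of order up to
four. We show that four is also the exact limit for the existence of an optimal
solution.
\end{ex}

\begin{theorem}
\label{thm:HP}
Fix $w>0$ and $x_0,x_1\in\R$, and let $y$ be as above. Almost surely, problem
\eqref{HP} has exactly one weakly maximal solution if $d\le4$, and has none if
$d\ge5$.
\end{theorem}

\begin{proof}
Write $p:=p_1=-w\Delta^2x$, with subscripts on $p$ denoting time from now on. The
other momentum is $-\Delta p$, and the Euler--Lagrange equation is
\begin{equation}
\label{ELHP}
w\Delta^4x_t+x_{t+2}=y_{t+2},\qquad t\ge0 .
\end{equation}
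Along an extremal,
\begin{equation}
\label{GHP}
B_T(\eta)=(p_T-\Delta p_T)\eta_{T+1}-p_T\eta_T,\qquad
G_T(\eta)=B_T(\eta)-\frac12\sum_{t=0}^{T-1}\bigl(\eta_{t+2}^2+w(\Delta^2\eta_t)^2\bigr).
\end{equation}

\emph{Step 1: there is only one candidate.} On the unit circle,
$1+w(z-1)^4/z^2=1+w|z-1|^4\ge1$. The reciprocal of this function has exponentially
decreasing Fourier coefficients. Their convolution with $y$, which almost surely has
polynomial growth, solves \eqref{ELHP}. The polynomial $z^2+w(z-1)^4$ is palindromic,
so it has two roots inside the circle and two outside. Consequently, the homogeneous
equation has exactly one exponentially decreasing solution with given values at $0$
and $1$. Adding a suitable one to the convolution, we obtain an extremal $x$.

For $k<d$ and $t\ge0$,
\begin{equation}
\label{rep}
\Delta^ky_t=\sum_{s=0}^{t-1}\binom{t-1-s}{d-k-1}\xi_s .
\end{equation}
Let $e_k:=\max\{d-k-\frac12,0\}$. For every $k\ge0$, the Gaussian variable
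$\Delta^ky_t$ has second moment $O(t^{2e_k})$. By Minkowski's inequality, so does the
Gaussian variable $\Delta^kx_t$. Gaussian tail bounds and the Borel--Cantelli lemma
show that, almost surely,
\begin{equation}
\label{upper}
|\Delta^kx_t|+|\Delta^ky_t|=O(t^{e_k+\varepsilon})
\qquad\text{for all }k\ge0,\ \varepsilon>0 .
\end{equation}

Any other extremal is $x+v$, where $v\ne0$ solves the homogeneous equation and
$v_0=v_1=0$. Such a $v$ contains a growing mode, so $U_T:=\sum_{t=0}^{T+1}v_t^2$ grows
at least exponentially. By \eqref{GHP} and \eqref{upper},
$G_T(v)\le T^CU_T^{1/2}-\frac12U_T\to-\infty$. Comparison with $x$ shows that $x+v$ is
not weakly maximal. By Lemma~\ref{lem:basic}, only $x$ remains to be examined.

\emph{Step 2: the case $d\le4$.} Fix a smooth nonincreasing $\Psi:\R\to[0,1]$ with
$\Psi(s)=1$ for $s\le1$ and $\Psi(s)=0$ for $s\ge2$. For an integer $N\ge3$, let
$$
\varphi(t):=\Psi\Bigl(\frac{\log t}{\log N}\Bigr)^4,\qquad
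\nu_t:=\varphi(t)-\varphi(t+1),\qquad t\ge1 .
$$
Then $\nu$ is a probability vector supported in $[N,N^2[$. By the mean value theorem
and the monotonicity of $\varphi$,
$$
|\nu_t|\le\frac{C\varphi(t)^{1/2}}{t\log N},\qquad
|\Delta\nu_t|\le\frac{C\varphi(t)^{1/2}}{t^2\log N}.
$$
Rearranging \eqref{GHP} and then completing squares, we get for every variation
\begin{align*}
\sum_T\nu_TG_T(\eta)
&\le\sum_{t\ge1}\Bigl(-(p_{t+1}\Delta\nu_t+2\nu_t\Delta p_t)\eta_{t+1}
-\tfrac12\varphi(t)\eta_{t+1}^2\Bigr)\\
&\le\frac{C}{(\log N)^2}\sum_{t=N-1}^{N^2}
\Bigl(\frac{p_{t+1}^2}{t^4}+\frac{(\Delta p_t)^2}{t^2}\Bigr)=:R_N .
\end{align*}
The variable $R_N$ does not depend on $\eta$. Since $d\le4$, the second moments of
$p_t$ and $\Delta p_t$ are $O(t^3)$ and $O(t)$, so $R_N$ has expectation
$O(1/\log N)$. By Fatou's lemma, $\liminf_NR_N=0$ almost surely. On that event
$\liminf_TG_T(\eta)\le0$ for all $\eta$, that is, $x$ is weakly maximal.

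\emph{Step 3: a lower bound when $d\ge5$.} Put $\gamma:=d-\frac52\ge\frac52$ and
$\delta:=\frac1{20}$. By \eqref{upper},
\begin{equation}
\label{pupper}
\Delta^kp_t=O(t^{\gamma-k+\delta}),\qquad k=0,1,2 .
\end{equation}
Let $X_t:=t^{-\gamma}p_t$ and $Y_t:=t^{1-\gamma}\Delta p_t$. We claim that, almost
surely,
\begin{equation}
\label{lower}
X_t^2+Y_t^2\ge ct^{-2\delta}\qquad\text{for all large }t .
\end{equation}
Consider the Gaussian vector $Z_t:=(t^{-\gamma}\Delta^2y_t,\ t^{1-\gamma}\Delta^3y_t)$.
By \eqref{rep}, its covariance matrix tends to the Gram matrix of $s^{d-3}/(d-3)!$ and
$s^{d-4}/(d-4)!$ in $L^2(0,1)$, which is nonsingular. Hence
$\mathbb P(|Z_t|\le t^{-\delta})\le Ct^{-2\delta}$. Along
$t_n:=\lfloor n^{2/(3\delta)}\rfloor$ these probabilities are $O(n^{-4/3})$, so almost
surely $|Z_{t_n}|>t_n^{-\delta}$ for large $n$. Moreover,
$t_{n+1}-t_n=O(t_n^{1-3\delta/2})$, and $|Z_{t+1}-Z_t|=O(t^{-1+\delta/4})$ by
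\eqref{upper}. Thus $Z_t$ varies by $O(t_n^{-5\delta/4})$ on $[t_n,t_{n+1}]$, and
$|Z_t|\ge\frac12t^{-\delta}$ for large $t$. Finally, \eqref{ELHP} gives
$\Delta^k(x-y)_t=-w\Delta^{k+4}x_{t-2}$. Since $e_6,e_7\le\gamma-\frac52$, we obtain
$(X_t,Y_t)=-wZ_t+O(t^{-1})$. This proves \eqref{lower}.

\emph{Step 4: a better path when $d\ge5$.} For $t\ge2$, let $n(t)$ be the least
$n\ge t$ with $p_{n-1}p_n\le0$, or $+\infty$ if there is none. Define
$$
\zeta_t:=-\sum_{t\le s<n(t)}s^{-2\gamma+9\delta},\qquad
\eta'_t:=-t^{2-2\gamma+3\delta}\Delta p_t,\qquad
\eta''_t:=p_{t-1}\zeta_t ,
$$
and let $\eta_t:=\eta'_t+\eta''_t$ for $t\ge2$, with $\eta_0=\eta_1=0$. We have
$\zeta_t=O(t^{1-2\gamma+9\delta})$. By \eqref{pupper},
$\eta_t=O(t^{1-\gamma+10\delta})=O(t^{-1})$, so the sum in \eqref{GHP} is bounded.

By \eqref{pupper} again, $\Delta\eta'_T=O(T^{-\gamma+4\delta})$, and therefore
$$
B_T(\eta')=-\eta'_T\Delta p_T+(p_T-\Delta p_T)\Delta\eta'_T
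\ge T^{3\delta}Y_T^2-CT^{4\delta}|X_T|-o(1).
$$
If $p_{T-1}p_T>0$, then $\Delta\zeta_T=T^{-2\gamma+9\delta}$. Otherwise
$\zeta_T=0\ge\zeta_{T+1}$. In both cases
$p_{T-1}p_T\Delta\zeta_T\ge T^{-2\gamma+9\delta}p_{T-1}p_T$. Since
$p_T-\Delta p_T=p_{T-1}-\Delta^2p_{T-1}$, it follows that
$$
B_T(\eta'')=p_{T-1}p_T\Delta\zeta_T-p_T\zeta_{T+1}\Delta^2p_{T-1}
\ge T^{9\delta}X_T^2-O(T^{-1+11\delta}).
$$
Now $CT^{4\delta}|X_T|\le\frac12T^{9\delta}X_T^2+\frac12C^2T^{-\delta}$. Adding the two
estimates and using \eqref{lower}, we find
$$
B_T(\eta)\ge\tfrac12T^{3\delta}(X_T^2+Y_T^2)-o(1)\ge cT^\delta-o(1).
$$
Hence $G_T(\eta)\to+\infty$, and $x$ is not weakly maximal.
\end{proof}


\section{Concluding Remarks}
\label{sec:conc}

For scalar problems of order $r\ge2$ on $\R$, $h\Z$ and $\qN$, we have determined what
becomes of the separate transversality conditions of \cite{MT} under Hessian bounds.
Under $(A_1)$, and for momenta of class $C^{r+1}$, the only separate necessary
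condition is \eqref{only} on $p_0$. Under $(A_2)$, the separate power bounds that are
sufficient are exactly those with exponents in $\mathcal S(\T)$. Neither result can be
improved by restricting to quadratic tracking problems.

We have not classified the conditions that couple all $r$ momenta. Such coupling can
matter: in Theorem~\ref{thm:HP} with $d=4$, the momentum $p_1$ has standard deviation
of order $t^{3/2}$, far beyond the exponent $\frac12$ of $\mathcal S(\Z)$, and the
solution is still weakly maximal. Also, $(A_2)$ is uniform in time, so
Theorem~\ref{thm:suf} does not apply to Lagrangians whose curvature is discounted to
zero.


\end{document}
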